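# Three read passes, or two under global jitter, make the capacity of parallel storage channels uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by re-reading in probe storage, we study an array of $N$ probes which reads $N$ cells in $r$ synchronous passes. Before each pass the controller chooses a setting for every probe using all earlier outputs. All alphabets are finite and the noise is independent from cell to cell. There may also be a global jitter variable, common to all cells and constant during the passes. We determine for which $r$ the Shannon capacity per probe, in the limit of large $N$, can be computed from the description of a cell.

For one pass, and for two passes without jitter, the capacity has a single-letter formula. In every other case no algorithm approximates it to within one bit for all cells. In particular, capacity is uncomputable for point-to-point channels with independent cells and no feedback once the receiver has three adaptive passes. The alphabet sizes and the number of jitter values are part of the input and are not bounded. The proofs are reductions from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

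## I. Introduction

A probe storage device retrieves data with thousands of nano-scale sensors mounted on a single moving array [1]. Because the sensors move together, they work in lockstep and share the same positioning error, known as global jitter. Hambrey, Parnell and Zaboronski [2] analysed the resulting channel when each cell is read once. They showed that the uniform-input capacity of a large array is the capacity at a fixed value of jitter, averaged over that value. They proposed such conditioning and averaging as a general method for channels with a few shared parameters. They also mentioned re-reading as a possible response to jitter, but did not include it in their model.

Re-reads are useful partly because the sensors can be retuned between them. Flash controllers, for example, choose new thresholds after seeing earlier reads [3]. The best setting for one probe can then depend on the outputs of all the others, since the error correction code links the cells. Shor [4] found this effect for quantum signals: a receiver which measures every signal, decodes part of the message and returns to measure again can beat every receiver that visits each signal once. For two quantum states the gain is absent, see [5] and the references there. Classical receivers which act on each symbol once, in a fixed order, were studied in [6].

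The aim of this paper is to find out what replaces the averaging formula of [2] when the array makes several passes. The answer for finite cells is summarised below.

| Passes | No jitter | Global jitter allowed |
|---|---|---|
| 1 | single-letter formula | single-letter formula |
| 2 | single-letter formula | uncomputable |
| 3 or more | uncomputable | uncomputable |

Here "uncomputable" means that no algorithm takes an arbitrary finite cell and returns its capacity to within one bit. The cells which prove this have large alphabets and are built for the purpose. We make no such claim about the binary Gaussian channel of [2].

Capacity is known to be uncomputable for finite-state channels, whose memory can last for arbitrarily many symbols [7]. The solvability of network coding problems with many users is undecidable [8]. Our three-pass channels have one writer, one reader, no feedback and no interaction between cells. To our knowledge, no uncomputability result was known for classical channels of this kind.

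The undecidable problem we start from is due to Bowen, Chapman, Lubotzky and Vidick [9], [10], who built on [11] to refute the Aldous–Lyons conjecture. It asks for the best score of a finite system of permutations. We construct cells for which every nearly optimal code contains such a system.

The paper is arranged as follows. Section II defines the channel and states the main theorem. Section III derives the two capacity formulae. Section IV collects the tools for the negative results. Section V treats three or more passes without jitter, and Section VI treats two passes with jitter. Section VII discusses consequences and limitations. Two technical derivations are given in the Appendices.

## II. Channel Model

A *cell* is described by the following data:

- finite sets $\mathcal X,\mathcal A,\mathcal Y$ of stored symbols, settings and outputs;
- finite random variables $\xi$ (media noise) and $J$ (jitter) with rational probabilities;
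- a read function $f(x,\xi,J,a)\in\mathcal Y$.

The cell is *jitter-free* if $J$ is constant.

A column consists of $N$ cells storing $X=(X_1,\dots,X_N)$. Each cell has its own copy $\xi_i$ of the noise, and all share one $J$. The variables $X,J,\xi_1,\dots,\xi_N$ are independent. In pass $t=1,\dots,r$ the $i$-th probe returns
$$Y_{t,i}=f(X_i,\xi_i,J,a_{t,i}).$$
A *reader* is a rule which chooses all the settings of pass $t$ as a function of all the outputs of earlier passes. Reading does not alter the cells, and the writer receives no feedback.

Let $Y$ be the collection of all outputs. With logarithms to base 2, put
$$I_N=\max I(X;Y\mid J),\qquad C_r=\lim_{N\to\infty}\frac{I_N}{N}=\sup_N\frac{I_N}{N},\tag{1}$$
where the maximum is over input laws and readers. Treating two parts of a column independently shows that $I_N$ is superadditive, which gives the last equality. Randomised readers do no better, since we may condition on their coins.

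The number $C_r$ is the Shannon capacity per probe of a large array. Suppose that successive columns have independent jitter and are read one after another. For a fixed reader a column is one use of a discrete memoryless channel, so interleaved codes achieve $\max I(X;Y)$ bits per column. The chain rule and Fano's inequality give the converse. This maximum differs from $I_N$ by at most $H(J)$. Without jitter no interleaving is needed, because a long column can be cut into independent blocks.

**Theorem 1.**

*(i) For every cell,*
$$C_1=\max_{a,\,P_X} I\big(X;f(X,\xi,J,a)\mid J\big).\tag{2}$$

*(ii) For every jitter-free cell,*
$$C_2=\max\big[I(X;Y_1)+I(X;Y_2\mid Y_1,U)\big],\tag{3}$$
*where $Y_1=f(X,\xi,a)$ and $Y_2=f(X,\xi,\phi(U,Y_1))$. The maximum is over settings $a$, functions $\phi$, and pairs $(U,X)$ independent of $\xi$ in which $U$ takes at most $|\mathcal X|+1$ values.*

*(iii) Fix $r\ge3$. No algorithm, given an arbitrary jitter-free cell, returns a rational number within one bit of $C_r$.*

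*(iv) No algorithm, given an arbitrary cell with jitter allowed, returns a rational number within one bit of $C_2$.*

In (2) and (3), $X$ is a single symbol. Both expressions are maxima over finitely many simplices of functions with an explicit modulus of continuity. A grid search evaluates them to any accuracy.

## III. Shannon capacity for one pass, and for two passes without jitter

With one pass the settings are fixed in advance. Conditionally on $J$ the column is a product channel, so
$$I(X;Y\mid J)\le\sum_i I(X_i;Y_{1,i}\mid J),$$
with equality for independent inputs. This proves (2), which is the finite-alphabet counterpart of the averaging formula of [2].

Now consider two passes without jitter. A natural strategy is to decode part of the message after the first pass and use it to tune the second. This is superposition coding [12], used as in Shor's two-round protocol [4].

Fix $a$, $\phi$ and the law of $(U,X)$. Draw cloud centres from the law of $U$ at a rate below $I(U;Y_1)$, using a single centre if this quantity is zero. Around each centre draw satellites from the conditional law of $X$ at a rate below $I(X;Y_1,Y_2\mid U)$, with the same convention.

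The reader decodes the centre after the first pass and applies the settings $\phi(U_i,Y_{1,i})$. If it were given the true centre, the tuples $(U_i,X_i,Y_{1,i},Y_{2,i})$ would be independent and identically distributed. The usual joint typicality argument therefore shows that both decoding steps succeed with probability tending to one. Since $U-X-Y_1$ is a Markov chain, the total rate approaches
$$I(U;Y_1)+I(X;Y_1,Y_2\mid U)=I(X;Y_1)+I(X;Y_2\mid Y_1,U).$$

For the converse, take any input law and reader. Write $\mathbf Y_t$ for the outputs of pass $t$, and let $U_i=(Y_{1,j})_{j\ne i}$. Then $(U_i,X_i)$ is independent of $\xi_i$, and the second setting of probe $i$ is a function of $(U_i,Y_{1,i})$. Given $(X,\mathbf Y_1)$ the noises remain independent, and the law of $\xi_i$ depends only on $(X_i,Y_{1,i})$. Hence
$$I(X;\mathbf Y_1)+I(X;\mathbf Y_2\mid\mathbf Y_1)\le\sum_i\big[I(X_i;Y_{1,i})+I(X_i;Y_{2,i}\mid Y_{1,i},U_i)\big].$$
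By Carathéodory's theorem, $|\mathcal X|+1$ values of $U_i$ suffice to preserve both the law of $X_i$ and the last term. This proves (3).

The converse works because $U_i$ is independent of the noise in cell $i$. With a third pass this fails, since the second settings of the other probes can depend on $\xi_i$. We will see that the failure cannot be repaired.

## IV. Permutation tests and staged reading

From now on we regard a string over the array as a function on $[N]=\{1,\dots,N\}$. Thus $R(j)$ is the symbol of $R$ at cell $j$, and $R\circ\sigma$ is a permuted string. For two strings or two permutations, $d$ denotes the fraction of positions at which they differ.

### A. An undecidable problem

Consider a free group on finitely many generators, with identity $e$. A *test* consists of a ball $K$ of radius at least one in this group and a function $\psi$ from subsets of $K$ to rational numbers in $[0,1]$. The score of a family $(\sigma_w)_{w\in K}$ of permutations of a finite set $\Lambda$ is
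$$\mathrm{sc}(\sigma)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\psi\big(\{w\in K:\sigma_w\lambda=\lambda\}\big).$$
Let $\mathrm{val}$ be the supremum of the score over all actions of the free group on non-empty finite sets.

**Theorem 2** ([9], [10]). *No algorithm, given a test and a rational $\varepsilon>0$, returns $\mathrm{val}$ to within $\varepsilon$.*

In [9] this quantity is called the sofic value. A test is presented there as a rational distribution over finitely many challenges, each of which accepts or rejects a stabiliser according to its intersection with a finite set of words. Averaging the challenges and enlarging these sets to a ball gives the form above.

We will need a bound for permutations which only approximately form an action:
$$\mathrm{sc}(\sigma)\le\mathrm{val}+3|K|^2\zeta,\qquad \zeta=\sum_{u,v,uv\in K}d(\sigma_u\sigma_v,\sigma_{uv}).\tag{4}$$
To verify it, let $\tilde\sigma$ be the action which agrees with $\sigma$ on the generators. The metric $d$ is invariant under composition on either side. Thus $d(\sigma_e,\mathrm{id})\le\zeta$, and $d(\sigma_{g^{-1}},\sigma_g^{-1})\le2\zeta$ for each generator $g$. Induction on word length gives $d(\sigma_w,\tilde\sigma_w)\le3|K|\zeta$. Summing over $w\in K$ proves (4).

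### B. Maps which do not contract distances

An *isometry* of $[Q]^N$ is a map of the form
$$\Phi(U)(j)=\rho_j\big(U(\sigma j)\big),\tag{5}$$
where $\sigma$ permutes $[N]$ and each $\rho_j$ permutes $[Q]$. It preserves both $d$ and the uniform law.

**Lemma 1.** *Let $Q\ge3$, and let $U,Z,\Theta$ be independent finite random variables. Suppose that $U$ is uniform on $[Q]^N$, and that $Z$ is a possibly empty family of independent uniform symbols, each from an alphabet with more than $Q$ letters. Let $F=F(U,Z,\Theta)\in[Q]^N$. Assume that*
$$\mathbb E\,d(U,U')\le\mathbb E\,d(F,F')+\delta$$
*for every coupling of two copies of $(U,Z,\Theta)$ in which $Z$ and $Z'$ differ in every coordinate. Then there is an isometry $\Phi$ with*
$$\mathbb E\,d(F,\Phi(U))\le250\,Q^2\sqrt\delta.\tag{6}$$

The lemma adapts the stability theory for colourings of powers of complete graphs, due to Alon, Dinur, Friedgut and Sudakov [13]. That theory rests on the Friedgut–Kalai–Naor theorem [14]. Appendix A contains a complete proof.

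### C. Staged cells

It is convenient to design cells which must be read in a prescribed order. A *staged cell* has three read functions, used as follows.

- **Stage 0.** The reader sees $f_0(\xi_i)$ at every cell.
- **Stage 1.** It chooses all the settings $a_i$, then sees $f_1(X_i,\xi_i,J,a_i)$.
- **Stage 2.** It chooses all the settings $b_i$, then sees $f_2(X_i,\xi_i,J,a_i,b_i)$.

Define its capacity $C^{\rm st}$ by (1). Call the cell *short* if $f_0$ is constant and there is only one possible $a$.

**Lemma 2.** *Suppose that $r\ge3$, or that $r=2$ and the staged cell is short. One can compute an ordinary cell with the same jitter, and an integer $g$, such that $C_r=C^{\rm st}+g$.*

The proof, given in Appendix B, enforces the order by additive secret sharing.

It is now enough to compute, from any test and any rational $\varepsilon>0$, a staged cell and rationals $L$ and $\kappa>0$ such that
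$$|C^{\rm st}-L-\kappa\,\mathrm{val}|\le\kappa\varepsilon.\tag{7}$$
The staged cell must be jitter-free for part (iii) of Theorem 1, and short for part (iv).

Indeed, grouping $n$ ordinary cells with a common jitter into one cell multiplies $C_r$ by $n$. An algorithm accurate to one bit would therefore give any desired accuracy. By Lemma 2 and (7) it would determine $\mathrm{val}$ to within $2\varepsilon$, contradicting Theorem 2.

## V. The non-existence of a capacity algorithm for three or more passes

We first explain the mechanism. Let each cell store two tables of bits, $A$ and $B$. Stage 0 assigns the cell an index $D$. At stage 1 the reader picks an index $T$ and sees $A[T]$. At stage 2 it must name $B[D]$, and it is shown the rest of $B$.

We want all the displayed bits to be independent and all the guesses to be right. The writer can arrange this by choosing a permutation $\tau$ and copying the $B$-table of cell $\tau j$ into the $A$-table of cell $j$. The reader then takes $T=D\circ\tau$. Lemma 1 will show that every successful reader is essentially of this form.

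We call this arrangement a *port*. Feeding the index $T$ of one port into the index $D$ of another composes the permutations. Each port also receives a private random symbol, which prevents the tables of one port from serving another.

### A. The cell

Fix a test, an integer $q\ge2$ and a rational $\eta\in(0,1/2]$. There is no jitter. Stage 0 reveals
$$\omega=(R,S,Z_1,\dots,Z_m),$$
whose components are independent and uniform, with $R,S\in[q]$ and $Z_k\in[q_k]$. The stage 1 setting consists of symbols $R^w,S^w\in[q]$ for $w\in K$ and $\hat Z_k\in[q_k]$ for $k\le m$.

The $m$ ports are listed below. They are numbered with type I first and type III last.

| Type | One port for each | $D_k$ | $T_k$ |
|---|---|---|---|
| I | $w\in K$ | $(Z_k,R,S)$ | $(\hat Z_k,R^w,S^w)$ |
| II | type I port $l$ and balanced $\beta:\mathcal Q_l\to\{0,1\}$ | $(Z_k,\beta(D_l))$ | $(\hat Z_k,\beta(T_l))$ |
| III | $(u,v)$ with $u,v,uv\in K$ | $(Z_k,R^u,S)$ | $(\hat Z_k,R^{uv},S^v)$ |

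Here $\mathcal Q_k$ is the common alphabet of $D_k$ and $T_k$, and a balanced function takes each value equally often. Put $Q_k=|\mathcal Q_k|$, and choose recursively $q_1=2$ and $q_{k+1}=2Q_k$. Every $Q_k$ is then even and at least 8, and $q_l>Q_k$ whenever $l>k$.

The cell stores tables $A_k,B_k\in\{0,1\}^{\mathcal Q_k}$ for each port, a *check bit* and a *bonus bit*. Stage 1 returns $A_k[T_k]$ for all $k$. The stage 2 setting is a guess of the $m$ bits $B_k[D_k]$. Stage 2 returns:

- all entries $B_k[t]$ with $t\ne D_k$;
- the check bit if all $m$ guesses are right, and a fair coin otherwise, without saying which;
- the bonus bit with probability $\eta\,\psi(\{w:R^w=R\})$, and an erasure otherwise.

The coin and the finite variable deciding the erasure are independent parts of the media noise. Stage 0 does not reveal them. Put $L=1+\sum_kQ_k$.

### B. The lower bound

Take an action $\sigma$ of the free group on $[N]$. For ports of types I and II belonging to a word $w$, put $\tau_k=\sigma_w$. For the type III port $(u,v)$, put $\tau_k=\sigma_v$. The reader chooses
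$$R^w=R\circ\sigma_w,\qquad S^w=S\circ\sigma_w,\qquad\hat Z_k=Z_k\circ\tau_k.$$
Then $T_k=D_k\circ\tau_k$ for every port.

The writer chooses all $B$-tables, check bits and bonus bits independently and uniformly, and puts $A_k=B_k\circ\tau_k$. At port $k$, the stage 1 output of cell $j$ is the bit to be guessed at cell $\tau_kj$. So the reader guesses correctly and learns all $B$-tables and check bits.

If $\sigma_wj\ne j$, then $R^w(j)=R(j)$ with probability $1/q$. The mean number of unerased bonus bits per cell is therefore at least $\eta(\mathrm{sc}(\sigma)-|K|/q)$. By (1),
$$C^{\rm st}\ge L+\eta\big(\mathrm{val}-|K|/q\big).\tag{8}$$

### C. An inequality satisfied by every good code

Take any $N$, input law and reader with $I(X;Y)\ge NL$. Other choices satisfy the upper bound (12) below trivially. Now let $\omega$ denote the stage 0 output of the whole array. It is independent of $X$, and all the strings $D_k,T_k$ are functions of it.

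For fixed $\omega$, let $\mathbf A_\omega$ and $\mathbf B_\omega$ be the table entries returned at stages 1 and 2. Together they occupy $N(L-1)$ fixed positions. Define $\Delta(\omega)\ge0$ by
$$H(\mathbf A_\omega,\mathbf B_\omega)=N\big(L-1-\Delta(\omega)\big).$$
Let $p(\omega)$ be the expected fraction of cells with a wrong guess. Let $\Psi(\omega)$ be the average of $\psi(\{w:R^w(j)=R(j)\})$ over $j$.

Given $X$ and $\omega$, the check outputs have entropy $Np(\omega)$. They therefore contribute at most $N(1-p(\omega))$ bits of information. The bonus outputs contribute at most $N\eta\Psi(\omega)$ bits. The chain rule gives
$$\frac1NI(X;Y)\le L-\mathbb E(\Delta+p)+\eta\,\mathbb E\Psi.\tag{9}$$
In particular, $\mathbb E(\Delta+p)\le\eta$.

Next compare two fixed values $\omega,\omega'$, applied to the same random stored data. Let $\mathbf G$ be the entries which must be guessed under $\omega'$ but not under $\omega$. There are $N\sum_kd(D_k,D_k')$ of them, and all belong to $\mathbf B_\omega$. Every other entry of $(\mathbf A_\omega,\mathbf B_\omega)$ carries at most one bit, so
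$$H(\mathbf G\mid\mathbf A_\omega)\ge N\sum_kd(D_k,D_k')-N\Delta(\omega).$$

On the other hand, the guesses under $\omega'$ are functions of $\mathbf A_{\omega'}$. Apply Fano's inequality at each cell and use the concavity of the binary entropy $h$:
$$\begin{aligned}H(\mathbf G\mid\mathbf A_\omega)&\le H(\mathbf A_{\omega'}\mid\mathbf A_\omega)+H(\mathbf G\mid\mathbf A_{\omega'})\\&\le N\sum_kd(T_k,T_k')+N\big[h(p(\omega'))+m\,p(\omega')\big].\end{aligned}$$
Combining the two estimates, we find that **every coupling** of two copies of $\omega$ satisfies
$$\sum_k\mathbb E\,d(D_k,D_k')\le\sum_k\mathbb E\,d(T_k,T_k')+(m+1)\eta+h(\eta).\tag{10}$$

### D. Extracting the permutations

Call a quantity *negligible* if it is at most $c\,\eta^{1/c}$, where $c$ is computable from $K$ and $q$ alone. The error in (10) is negligible, since $h(\eta)\le2\sqrt\eta$. Sums, computable multiples and square roots of negligible quantities are negligible. For strings depending on $\omega$, write $V\approx V'$ if $\mathbb E\,d(V,V')$ is negligible.

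We prove, one port at a time, that there are isometries $\Phi_k$ with
$$T_k\approx\Phi_k(D_k).\tag{11}$$

*The induction step.* Assume (11) for all $l<k$. Assume also that $\omega$ can be rewritten bijectively as three independent parts $(U,(Z_l)_{l>k},\Theta)$, where $U$ is uniform on $\mathcal Q_k^N$ and $D_k\approx U$. We check this second assumption for each type below.

Consider any coupling in which $Z_l$ and $Z_l'$ differ everywhere for all $l>k$. For $l>k$ we have $d(D_l,D_l')=1\ge d(T_l,T_l')$. For $l<k$ the corresponding terms on the two sides of (10) differ negligibly, by the induction hypothesis. So all the other ports can be removed from (10), leaving
$$\mathbb E\,d(U,U')\le\mathbb E\,d(T_k,T_k')+\text{negligible}.$$
Lemma 1 applies because $q_l>Q_k$ for $l>k$. It gives (11) for port $k$.

*Types I and II.* Here $D_k$ does not depend on the reader, and we take $U=D_k$. For type II, the position of each $D_l(j)$ within its fibre under $\beta$ goes into $\Theta$. Thus (11) holds for all these ports.

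We now use the type II ports to remove the relabellings. Let $l$ be the type I port of a word $w$. Let $\sigma_w$ and $\rho_j$ be the permutations describing $\Phi_l$ in (5). For the type II port $k=(l,\beta)$, the string $\beta(\Phi_l(D_l))$ is negligibly close to the second component of $\Phi_k(D_k)$.

At position $j$ this compares $\beta(\rho_j(D_l(\sigma_wj)))$ with a function of $Z_k(i)$ and $\beta(D_l(i))$, for some index $i$ depending on $j$. The probability that the two differ is either zero or at least $1/(q_kQ_l^2)$. So outside a negligible fraction of positions they agree almost surely, for all $\beta$ at once.

Consider such a position. The first expression is a non-constant function of $D_l(\sigma_wj)$, which forces $i=\sigma_wj$. Fixing $Z_k(i)$, we see that $\beta\circ\rho_j$ is constant on each fibre of $\beta$.

This forces $\rho_j=\mathrm{id}$. Otherwise take $s$ with $\rho_js\ne s$, and take $t\notin\{s,\rho_js\}$. Since $Q_l\ge8$, some balanced $\beta$ equals $0$ on $s,t,\rho_jt$ and equals $1$ on $\rho_js$. Then $s$ and $t$ lie in one fibre but their images do not, a contradiction. We conclude that
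$$R^w\approx R\circ\sigma_w,\qquad S^w\approx S\circ\sigma_w\qquad(w\in K).$$

*Type III.* For the port $(u,v)$ we can now take $U=(Z_k,R\circ\sigma_u,S)$. The induction step gives (11), and hence
$$(\hat Z_k,\;R\circ\sigma_{uv},\;S\circ\sigma_v)\approx\Phi_k(U).$$
At position $j$ the right-hand side is a function of $Z_k(i)$, $R(\sigma_ui)$ and $S(i)$, for some $i$. Unless $i=\sigma_vj$ and $\sigma_ui=\sigma_{uv}j$, one of the last two components on the left is independent of the right-hand side. The two sides then differ with probability at least $1-1/q\ge1/2$. Therefore $d(\sigma_u\sigma_v,\sigma_{uv})$ is negligible.

Since $R^w\approx R\circ\sigma_w$, we have $\mathbb E\Psi\le\mathrm{sc}(\sigma)+|K|/q+\text{negligible}$. By (4) and (9),
$$C^{\rm st}\le L+\eta\big(\mathrm{val}+|K|/q+c\,\eta^{1/c}\big).\tag{12}$$
Choose first $q\ge2|K|/\varepsilon$, and then $\eta$ with $c\,\eta^{1/c}\le\varepsilon/2$. Bounds (8) and (12) give (7) with $\kappa=\eta$. This proves Theorem 1(iii).

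## VI. The non-existence of a capacity algorithm for two passes with global jitter

With two passes the reader cannot adapt its first look at the data to the noise. Global jitter supplies a substitute. It selects one task for the whole column, and the writer must prepare for all tasks at once.

### A. The cell and the lower bound

Fix a test and integers $Q\ge3$ and $\ell\ge2$, and put $\eta=1/\ell$. In this section $R^w$ and $S^w$, for $w\in K$, are stored tables. Each has $Q$ entries of $\ell$ bits. The cell also stores a check bit and a bonus bit. Its noise consists of a uniform pointer $T\in[Q]$, a hidden fair coin and a hidden erasure variable, all independent.

The staged cell is short. The jitter is uniform over the following tasks and is revealed at stage 1.

1. **Display tasks**, one for each $u,v\in K$. Stage 1 returns the whole of $R^u$ and $S^v$. Stage 2 returns nothing.

2. **Prediction tasks** $\mathcal V_1\to\mathcal V_2$. Stage 1 returns $T$ and the entry at $T$ of each table in $\mathcal V_1$. At stage 2 the reader names one pointer $D$ and guesses the entry at $D$ of each table in $\mathcal V_2$. It receives the check bit if all guesses are right, and the coin otherwise. The tasks are
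$$R^u\to R^v,\qquad S^e\to S^v,\qquad(R^u,S^e)\to(R^{uv},S^v),$$
for all choices in which the words shown lie in $K$.

3. **The scoring task.** Stage 1 returns $T$ and $R^e[T]$. For each $w\in K$ the reader names a pointer $D^w$ and guesses $R^w[D^w]$. It receives the check bit or the coin as before. It also receives the bonus bit with probability $\eta\,\psi(\{w:D^w=T\})$, and an erasure otherwise.

Give each display task the nominal value $2Q\ell$, each prediction task the value $|\mathcal V_1|\ell+1$, and the scoring task the value $\ell+1$. Let $n$ be the number of tasks and $L$ the average of their nominal values.

Given an action $\sigma$ on $[N]$, the writer draws $R^e$, $S^e$ and the check and bonus bits independently and uniformly. It sets $R^w=R^e\circ\sigma_w$ and $S^w=S^e\circ\sigma_w$. In each prediction task $\mathcal V_2=\mathcal V_1\circ\tau$ for a permutation $\tau$, and the reader takes $D=T\circ\tau$. In the scoring task it takes $D^w=T\circ\sigma_w$. Every task attains its nominal value, and as in (8),
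$$C^{\rm st}\ge L+\frac\eta n\big(\mathrm{val}-|K|/Q\big).\tag{13}$$

### B. Entropy measures the distance between pointers

Take any input law and reader with $I(X;Y\mid J)\ge NL$. The constants in $O(\cdot)$ below are computable from $K$ and $Q$ alone.

Define the loss of a display task as $2Q\ell-H(R^u,S^v)/N$. Define the loss of any other task as the expected fraction of cells with a wrong guess. Let $\Psi$ be the average value of $\psi$ over the cells in the scoring task. Stage 1 gives at most $\ell$ bits per displayed entry, so the argument for (9) yields
$$\frac1NI(X;Y\mid J)\le L+\frac1n\Big(\eta\,\mathbb E\Psi-\sum\text{losses}\Big).\tag{14}$$
Hence every loss is at most $\eta$.

Put $\bar H=H/(N\ell)$ and
$$\mathrm{dist}(M,M')=\max\{\bar H(M\mid M'),\,\bar H(M'\mid M)\}.$$
This function satisfies the triangle inequality.

Let $V$ be one of the tables $R^u$ and $V^*$ one of the tables $S^v$, or the other way round. Let $D,D'\in[Q]^N$ be random pointer strings, which may depend on $X$ in any way. Write $V[D]$ for the string of selected entries.

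A pointer string has normalised entropy at most $\eta\log Q$. Revealing both strings therefore gives
$$\bar H(V[D']\mid V[D])\le\mathbb E\,d(D,D')+O(\eta).$$
The display tasks give $\bar H(V\mid V^*)\ge Q-\eta$. We can describe $V$ by giving $D,D',V[D],V[D']$ and the remaining $N(Q-1-d(D,D'))$ entries. Consequently
$$\bar H(V[D])+\bar H(V[D']\mid V[D],V^*)\ge1+\mathbb E\,d(D,D')-O(\eta).$$
Taking $D'=D$ shows that $\bar H(V[D])\ge1-O(\eta)$. Since also $\bar H(V[D])\le1$, we obtain
$$\mathbb E\,d(D,D')\le\bar H(V[D']\mid V[D],V^*)+O(\eta),\tag{15}$$
$$\mathrm{dist}(V[D],V[D'])=\mathbb E\,d(D,D')+O(\eta).\tag{16}$$

### C. Extracting the permutations

Consider a prediction task $V_1\to V_2$ with one table on each side. The reader's pointer string is a function $D=F(X,T)$.

Given $V_1[T]$, we recover $V_2[D]$ from $T$, the set of cells with a wrong guess, and the true entries at those cells. Thus $\bar H(V_2[D]\mid V_1[T])=O(\eta)$. Both strings have normalised entropy $1-O(\eta)$, so
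$$\mathrm{dist}\big(V_1[T],V_2[F(X,T)]\big)=O(\eta).$$
This holds for any uniform $T$ independent of $X$. If $T'$ is another such string, the triangle inequality and (16) give
$$\mathbb E\,d(T,T')\le\mathbb E\,d\big(F(X,T),F(X,T')\big)+O(\eta).$$

The coupling of $T$ and $T'$ is allowed to depend on $X$. For each $x$, choose a coupling of two uniform strings which maximises
$$\mathbb E\,d(T,T')-\mathbb E\,d(F(x,T),F(x,T')),$$
and call the maximum $\delta(x)\ge0$. Then $\mathbb E\,\delta(X)=O(\eta)$. Apply Lemma 1 for each $x$, with $Z$ and $\Theta$ absent. By Jensen's inequality and (16), we get an isometry $\Phi$, depending on $X$, such that
$$\mathrm{dist}\big(V_1[T],V_2[\Phi T]\big)=O(\sqrt\eta).\tag{17}$$

Denote this isometry by $\alpha_{u,v}$ for the task $R^u\to R^v$, and by $\gamma_v$ for $S^e\to S^v$. In this section $D\approx D'$ means $\mathbb E\,d(D,D')=O(\sqrt\eta)$, and $\Phi\approx\Phi'$ means $\Phi T\approx\Phi'T$. The string $\Phi T$ is again uniform and independent of $X$. So (17) can be iterated, and $\approx$ is preserved by composition with isometries on either side.

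By (17), both $R^v[\alpha_{u,v}\alpha_{e,u}T]$ and $R^v[\alpha_{e,v}T]$ are within $O(\sqrt\eta)$ of $R^e[T]$. Hence (16) gives
$$\alpha_{u,v}\,\alpha_{e,u}\approx\alpha_{e,v}.\tag{18}$$

Now let $D$ be the pointer string in the task $(R^u,S^e)\to(R^{uv},S^v)$. Correcting the wrong guesses as before gives $\bar H(R^{uv}[D]\mid R^u[T],S^e)=O(\eta)$. By (17),
$$\bar H\big(R^{uv}[D]\;\big|\;R^{uv}[\alpha_{u,uv}T],\,S^e\big)=O(\sqrt\eta).$$
So $D\approx\alpha_{u,uv}T$ by (15). The same argument for $S^v$, conditioning on $R^u$, gives $D\approx\gamma_vT$.

Thus $\alpha_{u,uv}\approx\gamma_v$, and the case $u=e$ gives $\alpha_{e,v}\approx\gamma_v$. Put $\Phi_w=\alpha_{e,w}$. Then (18) yields
$$\Phi_v\Phi_u\approx\Phi_{uv}\qquad(u,v,uv\in K).\tag{19}$$
In the scoring task we have $\bar H(R^w[D^w]\mid R^e[T])=O(\eta)$. So (17) and (15) give $D^w\approx\Phi_wT$.

It remains to turn isometries into permutations. For $\Phi$ as in (5), define a permutation of $\Lambda=[N]\times[Q]$ by
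$$\hat\Phi(j,t)=(\sigma j,\rho_j^{-1}t).$$
Then $(\Phi T)(j)=t$ exactly when the graph of $T$ contains $\hat\Phi(j,t)$. Moreover, $\widehat{\Phi\Phi'}=\hat\Phi'\hat\Phi$.

If $\hat\Phi(j,t)\ne\hat\Phi'(j,t)$, the graph of $T$ contains the first point and misses the second with probability at least $1/(2Q)$. Hence $d(\hat\Phi,\hat\Phi')\le2\,\mathbb E_T\,d(\Phi T,\Phi'T)$. By (19),
$$\mathbb E\,d(\hat\Phi_u\hat\Phi_v,\hat\Phi_{uv})=O(\sqrt\eta).$$

For a uniform $j$, the point $\lambda=(j,T(j))$ is uniform on $\Lambda$ and independent of $X$. Condition on $X$ and $\lambda$. The equality $(\Phi_wT)(j)=T(j)$ holds if $\hat\Phi_w$ fixes $\lambda$, and otherwise has probability at most $1/Q$. Applying (4) for each value of $X$ and averaging, we find
$$\mathbb E\Psi\le\mathrm{val}+|K|/Q+O(\sqrt\eta).$$
Together with (13) and (14), this gives (7) with $\kappa=\eta/n$, on choosing first $Q$ and then $\ell$ large enough. Theorem 1(iv) is proved.

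## VII. Conclusion

We have determined when the capacity of a synchronously read array can be computed from a finite description of its cells. Averaging over jitter gives the answer for one pass. Superposition coding gives it for two passes without jitter. A third pass, or global jitter combined with a single re-read, makes the general problem undecidable.

In the undecidable cases there is no general formula of the type (3), however many auxiliary variables it uses, as long as their number and alphabet sizes can be computed from the cell. Nor is there a computable bound on the array size needed to come within half a bit of capacity. Each $I_N$ is computable, so such a bound would give the algorithm excluded by Theorem 1.

Three restrictions of the result lead to open problems. Our alphabets grow with the test, so the theorem does not cover binary cells. The number of jitter values in Section VI also grows, and we do not know whether two values suffice. Finally, the proofs use the fact that all probes complete one pass before any begins the next. They do not cover a reader which visits cells one at a time in an arbitrary order.

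## Appendix A. The derivation of bound (6)

We may assume that $\delta\le1$.

*Step 1: each output is nearly additive.* Fix $j$, and let $\mathbf f\in\mathbb R^Q$ be the standard basis vector indexed by $F(j)$. Take its orthogonal (Hoeffding) decomposition with respect to the symbols of $U$, the symbols of $Z$, and $\Theta$:
$$\mathbf f=\mu+\sum_{i=1}^N\mathbf g_i(U(i))+\mathbf e.$$
Here $\mu=\mathbb E\mathbf f$, and $\mathbf e$ collects all the remaining components. Put
$$w_0=|\mu|^2,\qquad w_1=\sum_i\mathbb E|\mathbf g_i|^2,\qquad w_2=\mathbb E|\mathbf e|^2.$$
Then $w_0+w_1+w_2=1$ and $w_0\ge1/Q$.

Form a coupling by replacing each symbol of $U$ and $Z$ independently by a uniformly chosen *different* letter, and resampling $\Theta$ independently. The associated averaging operator multiplies each component by a product of factors, one for each variable on which the component depends. The factor is $-1/(Q-1)$ for a symbol of $U$, lies in $[-1/Q,0)$ for a symbol of $Z$, and is zero for $\Theta$.

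Since $(Q-1)^{-2}\le1/Q$, every multiplier occurring in $\mathbf e$ is at least $-1/Q$. Therefore
$$\Pr\big(F(j)=F'(j)\big)\ge w_0-\frac{w_1}{Q-1}-\frac{w_2}Q=\frac Q{Q-1}\Big(w_0-\frac1Q\Big)+\frac{w_2}{Q(Q-1)}.$$
In this coupling $d(U,U')=1$, so the left-hand side has average at most $\delta$ over $j$. Thus the numbers $\epsilon_j=w_0-1/Q+w_2\in[0,1]$ have average at most $Q^2\delta$.

*Step 2: each output nearly depends on one input.* Write $\epsilon=\epsilon_j$. We split the sum into two independent parts, an approach to the theorem of [14] also taken in [15].

Fix $I\subseteq[N]$. Take an independent copy of $U$ and substitute its symbols on neither, one or both of $I$ and $I^c$, keeping $Z$ and $\Theta$ fixed. This gives four basis vectors $\mathbf f_{00},\mathbf f_{10},\mathbf f_{01},\mathbf f_{11}$. Let $\Gamma_1$ and $\Gamma_2$ be the changes in $\sum_{i\in I}\mathbf g_i$ and $\sum_{i\notin I}\mathbf g_i$. They are independent.

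With probability at least $1-64\epsilon$, all four copies of $\mathbf e$ have norm below $1/4$. The integer vector $\mathbf f_{00}-\mathbf f_{10}-\mathbf f_{01}+\mathbf f_{11}$ then has norm below one, so it vanishes. It follows that $\mathbf f_{00}$ equals $\mathbf f_{10}$ or $\mathbf f_{01}$, and so $|\Gamma_1|<1/2$ or $|\Gamma_2|<1/2$. Hence
$$\Pr(|\Gamma_1|\ge\tfrac12)\,\Pr(|\Gamma_2|\ge\tfrac12)\le64\epsilon.$$

One of the two factors is at most $8\sqrt\epsilon$. Suppose it is the first. The vectors $\mathbf f_{00}$ and $\mathbf f_{10}$ coincide whenever $|\Gamma_1|<1/2$ and their two copies of $\mathbf e$ have norm below $1/4$. By orthogonality,
$$\sum_{i\in I}\mathbb E|\mathbf g_i|^2\le\tfrac12\mathbb E|\mathbf f_{00}-\mathbf f_{10}|^2=\Pr(\mathbf f_{00}\ne\mathbf f_{10})\le8\sqrt\epsilon+32\epsilon\le40\sqrt\epsilon.$$
So in every partition of $[N]$ into two parts, one part has weight at most $40\sqrt\epsilon$.

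Let $s(j)$ be the first index at which the partial sums of the weights exceed $40\sqrt\epsilon$, or $N$ if there is none. The indices before $s(j)$ have total weight at most $40\sqrt\epsilon$, and so do the indices after it. Therefore
$$\mathbb E\big|\mathbf f-\mathbb E[\mathbf f\mid U(s(j))]\big|^2\le81\sqrt\epsilon.$$
Let $\rho_j(t)$ be a most likely value of $F(j)$ given $U(s(j))=t$. Any probability vector $\nu$ satisfies $1-\max\nu\le1-|\nu|^2$. So $F(j)\ne\rho_j(U(s(j)))$ with probability at most $81\sqrt\epsilon$.

If $\rho_j$ is not onto, some coordinate of $\mu$ is at most $81\sqrt\epsilon$. But every coordinate is within $\sqrt{w_0-1/Q}\le\sqrt\epsilon$ of $1/Q$, so then $82Q\sqrt\epsilon\ge1$. In that case replace $\rho_j$ by the identity.

Every $\rho_j$ is now a permutation, and the error probability at $j$ is at most $82Q\sqrt{\epsilon_j}$. Its average over $j$ is at most $\theta=82Q^2\sqrt\delta$.

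*Step 3: the map $s$ is nearly a permutation.* Let $M$ be the complement of the image of $s$. Use a coupling which changes $U$ exactly on $M$, changes every symbol of $Z$, and keeps $\Theta$. None of the symbols $\rho_j(U(s(j)))$ changes, so
$$|M|/N\le\mathbb E\,d(F,F')+\delta\le2\theta+\delta.$$
Altering $s$ at $|M|$ places makes it a permutation. The resulting isometry has error at most $3\theta+\delta\le250Q^2\sqrt\delta$. ∎

## Appendix B. The conversion of a staged cell into an ordinary cell

Encode the values of $f_1$ and $f_2$ in the group $G=\{0,1\}^g$. The new cell stores $(x,z)$ with $z\in G$. Its settings are $\langle s\rangle$ for $1\le s\le r-2$, together with $\langle a\rangle$ and $\langle a,b\rangle$ for all staged settings $a,b$.

To *share* a group element among several settings means to give each of them one summand, the summands being uniform subject to having the required sum. We share:

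- each value $f_1(x,\xi,J,a)$ among $\langle1\rangle,\dots,\langle r-2\rangle,\langle a\rangle$;
- each pair $(f_2(x,\xi,J,a,b),z)$ among $\langle1\rangle,\dots,\langle r-2\rangle,\langle a\rangle,\langle a,b\rangle$.

The sharings use independent uniform pads, which we add to the media noise. A read returns all the summands belonging to its setting. The settings $\langle s\rangle$ also return $f_0$.

Reading in the order $\langle1\rangle,\dots,\langle r-2\rangle,\langle a\rangle,\langle a,b\rangle$ reproduces any staged reader and also reveals $z$. Taking the symbols $z$ uniform and independent gives $C_r\ge C^{\rm st}+g$.

For the converse, take any $r$-pass reader. Call a shared value *opened* once all its settings have been used at that cell. Any proper subset of its summands is uniform and independent of the value. So the outputs can be simulated exactly by answering each new request for a summand with fresh randomness, unless it is the last summand of a value. The simulator needs a shared value only when it is opened.

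Nothing is opened in the first $r-2$ passes. After stage 0, a randomised staged reader can therefore simulate these passes and compute the settings of pass $r-1$. At cell $i$, let $a_i$ be the first $a$ occurring in a setting $\langle a\rangle$ or $\langle a,b\rangle$ during passes $1,\dots,r-1$. Choose it arbitrarily if there is none.

A cell opens a value in pass $r-1$ only if it has used exactly $\langle1\rangle,\dots,\langle r-2\rangle$ and $\langle a_i\rangle$. So stage 1, with the settings $a_i$, lets the staged reader simulate pass $r-1$ and compute the settings of pass $r$. There are now two possibilities at each cell.

1. A pair $(f_2,z)$ is opened. This uses all $r$ reads, so its label is $(a_i,b)$ for some $b$, and the only other opened value is $f_1$ at $a_i$. The staged reader chooses this $b$ at stage 2 and lacks only $z$.

2. No pair is opened. Then at most two values of $f_1$ are opened, and if there are two, one of them is at $a_i$. The staged reader lacks at most one value of $f_1$.

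Thus all the outputs are functions of the simulator's coins, the staged outputs and one further element of $G$ per cell. Given $x$, the coins and staged outputs carry no information about $z$. Conditioning on the coins, the information about the stored data given $J$ is at most $NC^{\rm st}+Ng$. Hence $C_r\le C^{\rm st}+g$. ∎
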